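\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{as}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{Small Bias Forces a Dominant H\'ajek Projection: Simultaneous Inference for Relative Risks in Deep Nonparametric Cox Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosal, Meng and Li (2026) proved that subsampled ensembles of deep Cox estimators are asymptotically normal at finitely many points outside an exceptional set. Besides a bias bound, they assume a small optimization error, a lower bound on the single-overlap covariance, and a well-conditioned covariance matrix. We show that these three assumptions can be dropped once the bias bound also holds at small perturbations of the true risk function. The reason is an information inequality for the first Hoeffding component of an arbitrary learner. When bias and variance have their nominal orders, this inequality determines the exact exponent of the single-overlap covariance. For the unmodified ensemble we obtain asymptotically exact confidence bands over a continuum of log-hazard ratios, with no exceptional set, and for a larger range of subsample sizes. Neither endpoint of the range can be improved. Beyond the upper endpoint, where Lindeberg's condition can fail, we prove that Wald intervals remain valid for all but a vanishing fraction of subsample exponents. This last result assumes the nominal bias and variance orders, allows arbitrarily mild undersmoothing, and needs no higher moments. An explicit network estimator satisfies all the conditions.
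\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) estimate compositional functions at nearly minimax rates, both in regression (Schmidt-Hieber, 2020) and under censoring (Zhong, Mueller and Wang, 2022). Confidence statements are harder to obtain, because a trained network has no usable influence function. A common remedy is to average networks fitted to subsamples and to approximate the average by its H\'ajek projection. This works only if the projection is not too small, and for neural networks its size is usually assumed.

We study the question in the nonparametric version of the model of Cox (1972). Given covariates $\X\in[0,1]^{p_0}$, the event time has hazard
\begin{equation}\label{cox}
\lambda(t\mid \X)=\lambda_0(t)\exp\{g_0(\X)\},\qquad g_0(\mathbf 0)=0 .
\end{equation}
The targets are the log-hazard ratios $g_0(\x)-g_0(\x')$, which include the values $g_0(\x)$.

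The closest work is Ghosal, Meng and Li (2026), cited below as GML, which builds on Meng and Li (2025). They use subsamples of size $r=n^\alpha$ and networks that exceed the minimax size by a factor $r^\delta$. Write $n^{-c}$ for the minimax squared error and $r^{-m_0/2}$ for the assumed bias of one network. GML further assume a small optimization error, a single-overlap covariance of order at least $r^{-\nu}$, and, for several points, a well-conditioned correlation matrix. Their Theorems 3 and 4 give asymptotic normality at finitely many points of a set $\mathcal B_{r,\delta}$, which depends on the unknown distribution, provided that
\begin{equation}\label{gml}
\frac{c(1-c)}{2-c}<\delta<c,\qquad \frac1{2-\nu+m_0}<\alpha<\frac1{\nu+c-\delta}.
\end{equation}
The later ensemble limit theorems of Li (2026) and Ghosal, Meng, Sun and Li (2026) also assume that the projection is nondegenerate. So does the general theory of U-statistics of growing order (Song, Chen and Kato, 2019; Peng, Coleman and Mentch, 2022; Ritzwoller and Syrgkanis, 2026). Wager and Athey (2018) prove such a bound for honest trees, using the form of the estimator. We make three contributions.

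\begin{enumerate}
\item \textbf{The bias bound implies the covariance bound.} If the bias bound holds at $g_0$ and at one nearby alternative, then the single-overlap covariance is at least an explicit power of $r$ (Theorem~\ref{t1}). At the nominal bias and variance orders it equals $r^{-(1+c-\delta)+o(1)}$, so $\nu$ is no longer a free parameter. It is classical that small bias forces a large \emph{total} variance (Chapman and Robbins, 1951; Low, 1995; Derumigny and Schmidt-Hieber, 2023). We expand the likelihood ratio orthogonally, in the spirit of Bhattacharyya (1946), and show that under undersmoothing the bound applies to the \emph{linear part} alone.

\item \textbf{Simultaneous bands on a sharp range of subsample sizes.} Under the bias and covariance bounds of GML, we remove the optimization condition and the set $\mathcal B_{r,\delta}$, raise the upper limit in \eqref{gml} to $1/\nu$, and obtain bands over a continuum of contrasts (Theorem~\ref{t2}). Together with Theorem~\ref{t1} this gives our main result, in which the bias bound is the only assumption on training (Theorem~\ref{t3}). Both limits on $\alpha$ are sharp. For complete U-statistics and finitely many targets, the Gaussian approximation in Theorem~\ref{t2} is due to Ritzwoller and Syrgkanis (2026). We add the continuum and the uniform consistency of the corrected infinitesimal jackknife (IJ) with fewer than $n$ fits.

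\item \textbf{Inference beyond Lindeberg's condition.} At the nominal bias and variance orders, Wald intervals are valid for every $\delta\in(0,c)$ and every $\alpha$ between the lower limit and $1$, apart from a set of exponents whose Lebesgue measure tends to zero (Theorem~\ref{t4}). This exceptional set cannot be removed.
\end{enumerate}

Like GML, we assume the bias bound and do not prove it for networks trained by gradient methods. Theorems~\ref{t1}, \ref{t3} and~\ref{t4} require it at alternatives near $g_0$, whereas GML and Theorem~\ref{t2} require it only at $g_0$.

Section~\ref{s2} fixes the setting, Section~\ref{s3} describes the procedure, and Section~\ref{s4} states the results. Section~\ref{s5} gives an example and shows sharpness. Section~\ref{s6} concludes, and the proofs are in the appendix.

\subsection{Notation}
The constant $C$ may change from line to line. It does not depend on $n$, $r$, $B$ or the contrast, and $u\lesssim v$ means $u\le Cv$. Terms $o(1)$ in exponents are uniform over contrasts. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms, $\|f\|_\infty$ for the supremum norm of a function, and $\|Y\|_k=(\E|Y|^k)^{1/k}$ for a random vector. Also $[n]=\{1,\dots,n\}$.

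\section{Preliminaries}\label{s2}

\subsection{Multilayer Neural Networks}
Consider ReLU networks $f$ with $L$ hidden layers, widths $p_0,\dots,p_L$, a scalar output, and at most $s$ nonzero parameters, each in $[-1,1]$. Let $\F$ consist of the functions $f-f(\mathbf 0)$ that are bounded by a constant $F$ on $[0,1]^{p_0}$. Every member of $\F$ is Lipschitz for $|\cdot|_\infty$ with constant at most $\prod_{l=0}^Lp_l$. Our general theorems use only this Lipschitz bound and the bound $F$.

\subsection{Nonparametric Cox Models and H\"older Classes}
The data are $n$ independent copies $D_i$ of $D=(T,\Delta,\X)$, where $T=T_U\wedge T_C$ and $\Delta=\mathbb I(T_U\le T_C)$. The event time $T_U$ follows \eqref{cox} and is independent of the censoring time $T_C$ given $\X$. Put $\Lambda_0(t)=\int_0^t\lambda_0$. We write $\Prob_g$ and $\E_g$ when $g_0$ is replaced by $g$, with the baseline hazard, the censoring law and the covariate law unchanged. No subscript means $g=g_0$.

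As in Schmidt-Hieber (2020), $g_0=g^{(q)}\circ\cdots\circ g^{(0)}$, where each component of $g^{(i)}$ depends on $t_i$ variables and has $\gamma_i$-H\"older norm at most $K$. Define
\[
\gamma_i^*=\gamma_i\prod_{l>i}(\gamma_l\wedge1),\qquad \beta=\min_i\frac{\gamma_i^*}{t_i},\qquad c=\frac{2\beta}{2\beta+1}.
\]
Thus $c$ is the exponent $c_{\rm eff}$ of GML, and $1-c=1/(2\beta+1)$.

\section{Inference via an Ensemble Subsampling Learner}\label{s3}

A \emph{learner} is a measurable rule that turns $r$ observations and an independent random seed into a function $\hat g\in\F$. The leading example is approximate maximization of the partial likelihood. The seed includes a random ordering of the observations.

Fix an integer $p$. A \emph{contrast} is a functional $a(f)=\sum_{j=1}^pv_jf(\x_j)$ with $|\mathbf v|_1\le2$. Let $\A$ be a nonempty set of contrasts, which may be infinite and may depend on $r$. Steps 1 and 2 below are the procedure of GML. See Peng, Mentch and Stefanski (2021) for background on the Monte Carlo correction in Step 2.

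\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Ensemble.} Draw $B$ independent uniform $r$-subsets of $[n]$, with indicator vectors $\mathbf J_1,\dots,\mathbf J_B$ and mean $\bar{\mathbf J}$. Fit $\hat g^1,\dots,\hat g^B$ with independent seeds, and let $\hat g_B$ be their average.
\item \emph{Covariance.} Put $\mathbf Z_j(a)=(\mathbf J_j-\bar{\mathbf J})\,a(\hat g^j-\hat g_B)$ and
\begin{equation}\label{ij}
\hat\Sigma(a,a')=\frac{n(n-1)}{(n-r)^2}\,Q(a,a'),\qquad Q(a,a')=\frac1{B(B-1)}\sum_{j\ne k}\langle \mathbf Z_j(a),\mathbf Z_k(a')\rangle .
\end{equation}
Let $\hat\sigma_a=\{\hat\Sigma(a,a)\vee0\}^{1/2}$.
\item \emph{Critical value.} Let $\A_0\subset\A$ be a smallest $n^{-3}$-net of $\A$ for the distance $\sup_{f\in\F}|a(f)-a'(f)|$. Let $\tilde R$ be a correlation matrix that is nearest, in the entrywise maximum norm, to $\{\hat\Sigma(a,a')/(\hat\sigma_a\hat\sigma_{a'})\}_{a,a'\in\A_0}$. Take the identity if a denominator vanishes. For a level $\varpi\in(0,1)$, let $\hat z$ be the $\varpi$-quantile of $|\mathcal N(\mathbf 0,\tilde R)|_\infty$.
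\item \emph{Band.} Report $a(\hat g_B)\pm\hat z\hat\sigma_a$ for all $a\in\A$.
\end{enumerate}
Exponentiating the limits gives a band for hazard ratios.

\section{Theoretical Results}\label{s4}

Let $h^a(D_1,\dots,D_r)$ be the average of $a(\hat g)$ over the seed. It is a symmetric function bounded by $2F$. Put $\theta_a=\E h^a$ and $h_1^a(d)=\E(h^a\mid D_1=d)-\theta_a$, and define
\[
\zeta_r(a,a')=\E\{h_1^a(D)h_1^{a'}(D)\},\qquad \Sigma(a,a')=\frac{r^2}n\zeta_r(a,a'),\qquad V_r(a)=\operatorname{Var}a(\hat g).
\]
Write $\zeta_r(a)=\zeta_r(a,a)$ and $\sigma_a^2=\Sigma(a,a)$. The quantity $\zeta_r$ is the single-overlap covariance. Hoeffding's decomposition gives $r\zeta_r(a)\le V_r(a)\le4F^2$.

\begin{as}\label{c1}
For some $\tau,\varepsilon_0>0$, almost surely $T\le\tau$, $\Prob(T_U\ge\tau\mid\X)\ge\varepsilon_0$ and $\Prob(\Delta=1\mid\X)\ge\varepsilon_0$.
\end{as}

\begin{as}\label{c2}
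For some $\mu>1$ and $\delta\in(0,c)$, we have $L\lesssim\log^\mu r$, $\max_lp_l\lesssim r$ and $s\lesssim r^{1-c+\delta}\log r$.
\end{as}

\begin{as}\label{c3}
For some $\xi\in[0,1)$, put $\kappa=(1-c+\delta)(1-\xi)$ and $m_0=2\beta\kappa$. There is a sequence $b_r=r^{-m_0/2+o(1)}$ such that $g=g_0$ satisfies
\begin{equation}\label{bias}
\|\E_g\hat g-g\|_\infty\le b_r .
\end{equation}
\end{as}

Conditions~\ref{c1} and~\ref{c2} come from GML. Condition~\ref{c3} is the bound supplied by their bias condition and their approximation theorem, with $\xi$ the limit of their $\xi_r$ and with the same $m_0$. We call $\xi=0$ the \emph{nominal bias order}. The proofs use \eqref{bias} only at the points that occur in contrasts of $\A$.

\begin{as}\label{c4}
For all large $r$ and each $a\in\A$, the bound \eqref{bias} also holds at some $g=g_a$ with $g_a(\mathbf 0)=0$ and
\[
|a(g_a-g_0)|\ge6b_r,\qquad \|g_a-g_0\|_\infty\le Cb_r,\qquad \Prob\{g_a(\X)\ne g_0(\X)\}\le Cb_r^{1/\beta}.
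\]
\end{as}

Some such requirement is unavoidable. A learner that ignores the data and returns a good approximation of $g_0$ satisfies Condition~\ref{c3} and has $\zeta_r=0$. The next result shows that Condition~\ref{c4} asks for no more than local uniformity of the bias bound.

\begin{prop}\label{p1}
Let $\Phi:[0,1]^{p_0}\to\R^t$ be such that $\Phi(\X)$ has a bounded density, and put $\gamma=\beta t$. Let $\rho>0$, and let $H$ satisfy $|H(\x,y)-g_0(\x)|\le C|y|$ for $|y|\le\rho$. Suppose that \eqref{bias} holds for every $g(\x)=H\{\x,f(\Phi(\x))\}$ for which $f$ has $\gamma$-H\"older norm at most $\rho$ and $f(\Phi(\mathbf 0))=0$. Then Condition~\ref{c4} holds for the set of all contrasts having an index $j$ such that
\begin{enumerate}
\item[(i)] $|v_j|\ge1/C$, and $|H(\x_j,y)-g_0(\x_j)|\ge|y|/C$ for $|y|\le\rho$;
\item[(ii)] $\Phi(\x_j)$ is at $|\cdot|_\infty$-distance at least $b_r^{1/\gamma}\log r$ from $\Phi(\mathbf 0)$ and from every $\Phi(\x_k)$ with $k\ne j$.
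\end{enumerate}
\end{prop}

Here are three cases. In the first two, $\X$ has a bounded density and $H(\x,y)=g_0(\x)+y$.
\begin{enumerate}
\item[(a)] For an ordinary H\"older class ($q=0$, $t_0=p_0$), take $\Phi(\x)=\x$. The hypothesis is that \eqref{bias} holds on some H\"older ball around $g_0$, however small.
\item[(b)] For any composition class, take $\Phi(\x)=x_k$ for each coordinate $k$ in turn. The perturbations are univariate $\beta$-H\"older functions, which have the same minimax exponent $c$.
\item[(c)] To stay inside the composition class, let $\Phi$ be the input of a component with $\gamma_i=\beta t_i$ that is followed by Lipschitz layers, and suppose that this input has a bounded density. Let $H(\x,y)$ be the result of adding $y$ to the output of that component. The perturbed functions remain in the class for small $\rho$ if the norm and range constraints on the component are slack.
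\end{enumerate}
In (a) and (b), $\A$ may contain \emph{all} log-hazard ratios with $|\x-\x'|_\infty\ge b_r^{1/\gamma}\log r$. To see this, choose a coordinate in which the two points differ most, and let $\x_j$ be the point with the larger entry. The required separation tends to zero polynomially in $r$.

In (a) and (b), local uniformity also follows generically from a pointwise bias bound. Let $\mathbb H$ be the Banach space of H\"older functions vanishing at $\mathbf 0$, taken to be additive in case (b). Suppose that \eqref{bias} holds, up to a constant depending on $g$, at every $g$ in an open ball of $g_0+\mathbb H$. The sets $\{g:\|\E_g\hat g-g\|_\infty\le jb_r\text{ for all }r\}$, $j\ge1$, cover the ball. They are relatively closed by \eqref{lr} below. By Baire's theorem, the union of their interiors is open and dense, and Proposition~\ref{p1} applies at each of its points after $b_r$ is multiplied by a constant.

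\begin{theorem}[Size of the single-overlap covariance]\label{t1}
Let Conditions~\ref{c1}--\ref{c4} hold with $\kappa>1-c$. Suppose that $V_r(a)\le r^{-w+o(1)}$ on $\A$, where $w\ge0$ and $\kappa(1+\beta)+w/2>1$. Then, for all large $r$, all $a\in\A$ and all positive $u\ge CV_r(a)$,
\begin{equation}\label{low}
\zeta_r(a)\ \ge\ \E\{h_1^a(D)^2\wedge u^2\}\ \ge\ C^{-1}r^{-2}b_r^{-1/\beta}=r^{-(2-\kappa)+o(1)} .
\end{equation}
In particular, under Conditions~\ref{c1}--\ref{c4}:
\begin{enumerate}
\item[(i)] if $\kappa(1+\beta)>1$, then \eqref{low} holds with no assumption on $V_r$;
\item[(ii)] if $\xi=0$ and $V_r(a)\le r^{\delta-c+o(1)}$, then $\zeta_r(a)=r^{-(1+c-\delta)+o(1)}$.
\end{enumerate}
\end{theorem}

When $\xi=0$, the inequality $\kappa(1+\beta)>1$ is exactly the restriction $\delta>c(1-c)/(2-c)$ in \eqref{gml}. We call the bound on $V_r$ in (ii) the \emph{nominal variance order}. GML define $\mathcal B_{r,\delta}$ as the set of points where the mean squared error of $\hat g$ is at most $r^{\delta-c}$ times a slowly growing factor. Every contrast built from points of $\mathcal B_{r,\delta}$ therefore has the nominal variance order.

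The next theorem takes a covariance bound as given and does not use Condition~\ref{c4}.

\begin{theorem}[Inference under a covariance bound]\label{t2}
Let Conditions~\ref{c2} and~\ref{c3} hold, and let $\inf_{a\in\A}\zeta_r(a)\ge r^{-\nu+o(1)}$. Suppose that $r=\lfloor n^\alpha\rfloor$ with $\alpha>0$ and that, for some $\epsilon>0$,
\begin{equation}\label{win}
\alpha\nu<1<\alpha(2-\nu+m_0),\qquad B\ge n^{1+\epsilon}r^{\nu-2}(1+r/\sqrt n).
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] For every sequence $a=a_n\in\A$, we have $a(\hat g_B-g_0)/\sigma_a\xrightarrow{d}\mathcal N(0,1)$. If $\A$ contains all contrasts with $|\mathbf v|_1=1$ at points $\x_1,\dots,\x_p$, and $\boldsymbol\Psi_r$ is the single-overlap covariance matrix at these points, then
\[
\sqrt{n/r^2}\;\boldsymbol\Psi_r^{-1/2}\{\hat g_B(\x_j)-g_0(\x_j)\}_{j\le p}\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I_p).
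\]
\item[(ii)] For some $\eta>0$, $\ \sup_{a,a'\in\A}|\hat\Sigma(a,a')-\Sigma(a,a')|/(\sigma_a\sigma_{a'})=O_p(n^{-\eta})$.
\item[(iii)] $\Prob\{|a(\hat g_B-g_0)|\le\hat z\hat\sigma_a\text{ for all }a\in\A\}\to\varpi$.
\end{enumerate}
\end{theorem}

Suppose that $\nu<2$, which is the case delivered by Theorem~\ref{t1}. Then both $r^{\nu-2}$ and $r^{\nu-1}/\sqrt n\le(r^\nu/n)^{1/2}$ are polynomially small. Hence \eqref{win} holds for $B\gtrsim n$, and even for $B=n^{1-\epsilon'}$ with $\epsilon'$ small. The two covariance conditions of GML give $\mathbf v^\top\boldsymbol\Psi_r\mathbf v\gtrsim r^{-\nu}$ for $|\mathbf v|_1=1$. So for $\nu<2$, part (i) contains their Theorems 3 and 4, on a strictly larger range of $\alpha$.

\begin{theorem}[Main result]\label{t3}
Let Conditions~\ref{c1}--\ref{c4} hold with $\kappa(1+\beta)>1$. Let $B\gtrsim n$ and $r=\lfloor n^\alpha\rfloor$, where
\[
\alpha_{\rm lower}:=\frac{1-c}{\kappa}<\alpha<\frac1{2-\kappa}=:\alpha_{\rm upper}.
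\]
This interval is nonempty, and conclusions (i)--(iii) of Theorem~\ref{t2} hold. With probability tending to one, the half-width of the band satisfies
\[
\hat z\hat\sigma_a\lesssim\{rV_r(a)\log^{\mu+1}(n)/n\}^{1/2}\qquad\text{for all }a\in\A .
\]
\end{theorem}

The optimization error plays no part in coverage once the bias bound is given. It affects the width through $V_r$. At contrasts of nominal variance order, the half-width is at most $n^{\{\alpha(1-c+\delta)-1\}/2+o(1)}$. If $\xi=0$, this exponent tends to the minimax exponent $-c/2$ as $\alpha\downarrow\alpha_{\rm lower}$.

Theorem~\ref{t3} does not cover mild undersmoothing or exponents near one. In those regimes $n\zeta_r$ can tend to zero, so boundedness no longer yields Lindeberg's condition. However, \eqref{low} also controls the \emph{truncated} variance of the projection, and this suffices at most sample sizes.

\begin{theorem}[Any undersmoothing, almost any subsample exponent]\label{t4}
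Let Conditions~\ref{c1}--\ref{c4} hold with $\xi=0$ and any $\delta\in(0,c)$. Let $a=a_r\in\A$ satisfy $V_r(a)\le r^{\delta-c+o(1)}$. There are deterministic sets $\mathcal E_r$, with Lebesgue measure tending to zero, that have the following property. For every sequence $\alpha_r\in(\alpha_{\rm lower},1)\setminus\mathcal E_r$, with $n=\lceil r^{1/\alpha_r}\rceil$ and $B\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$,
\[
\frac{a(\hat g_B-g_0)}{\hat\sigma_a}\xrightarrow{d}\mathcal N(0,1),\qquad \hat\sigma_a^2=\frac{r^{1-c+\delta+o_p(1)}}{n}\qquad(r\to\infty).
\]
\end{theorem}

The sets $\mathcal E_r$ depend on the learner, the contrast and the distribution. They need not be known. If $\alpha_r$ is drawn uniformly from any fixed subinterval of $(\alpha_{\rm lower},1)$, independently of the data, then the Wald interval has its nominal coverage in the limit.

For a comparison, take Example 1 of GML, where $c=4/7$, with $\delta=2/7$ and $\xi=0$. Theorem~\ref{t1} gives $\nu=9/7$ on $\mathcal B_{r,\delta}$. The range \eqref{gml} is then $(3/5,\,7/11)$. Theorem~\ref{t3} gives bands on $(3/5,\,7/9)$, and Theorem~\ref{t4} gives intervals on almost all of $(3/5,\,1)$.

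\section{An Example and Sharpness}\label{s5}

The conditions can be met by a learner that uses no unknown quantity other than the smoothness. Let $q=0$, $t_0=p_0$, $\gamma=\gamma_0\le1$ and $F\ge K+2$. Let the density of $\X$ be bounded above and away from zero. Put $\kappa=1-c+\delta$ and $N=\lceil r^{\kappa/p_0}\rceil$.

Assign each subject to the nearest point of the grid $\{0,1/N,\dots,1\}^{p_0}$. For a grid point $\z\ne\mathbf 0$, pair the $i$th subject at $\z$ with the $i$th subject at $\mathbf 0$, for as long as both exist. Let $A$ count the pairs in which the first member is seen to fail while the second is at risk, and let $A'$ count the reverse. Set
\begin{equation}\label{har}
\hat g(\z)=\sum_{j=1}^{A}\frac1j-\sum_{j=1}^{A'}\frac1j ,
\end{equation}
clipped to $[-F,F]$. Set $\hat g(\mathbf 0)=0$, and interpolate linearly on the standard (Kuhn) triangulation of the grid.

\begin{prop}\label{p2}
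Under Condition~\ref{c1} and for every $\delta\in(0,c)$, this learner is a ReLU network satisfying Condition~\ref{c2}. It satisfies Conditions~\ref{c3} and~\ref{c4} with $\xi=0$ and $b_r=Cr^{-\beta\kappa}$, for the contrasts of case (a). Moreover, $\sup_aV_r(a)\lesssim r^{\delta-c}$.
\end{prop}

For this learner, Theorems~\ref{t1}, \ref{t3} and~\ref{t4} hold with no assumption on training. Two small modifications of it show that the ranges cannot be enlarged.

\begin{prop}\label{p3}
In the same setting, let $a(f)=f(1,\dots,1)$, $r\sim n^\alpha$ and $B\ge n^{1+\epsilon}$. In each case below, some learner satisfies Conditions~\ref{c2}--\ref{c4} with $\xi=0$ and $V_r(a)\lesssim r^{\delta-c}\log r$, and yet:
\begin{enumerate}
\item[(i)] if $0<\alpha<\alpha_{\rm lower}$, the coverage of the Wald interval tends to zero;
\item[(ii)] if $\alpha_{\rm lower}\vee\alpha_{\rm upper}<\alpha<1$, neither $a(\hat g_B-g_0)/\sigma_a$ nor $a(\hat g_B-g_0)/\hat\sigma_a$ is asymptotically normal.
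\end{enumerate}
\end{prop}

Thus both endpoints in Theorem~\ref{t3} are sharp, and Theorem~\ref{t4} is false without an exceptional set.

\section{Conclusion}\label{s6}

A learner whose bias is small near the truth must respond to small perturbations of the risk function. Under undersmoothing, that response has to come from its H\'ajek projection. This removes the covariance assumptions from ensemble inference in deep Cox models and leads to simultaneous bands for relative risks. The remaining assumption is the bias bound itself. Proving it for gradient training of the partial likelihood is an open problem.

\appendix
\section{Proofs}

\subsection{Proofs of Proposition~\ref{p1} and Theorem~\ref{t1}}

\begin{proof}[Proof of Proposition~\ref{p1}]
Let $\varphi:\R^t\to[0,1]$ be smooth and supported in $(-1,1)^t$, with $\varphi(\mathbf 0)=1$. For a small fixed $\rho'>0$ and any $h\le1$, the function $f=\rho'h^\gamma\varphi[\{\cdot-\Phi(\x_j)\}/h]$ has H\"older norm at most $\rho$. Choose $h$ so that $\rho'h^\gamma=6C^2b_r$, with $C$ as in (i).

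For large $r$, (ii) shows that $f$ vanishes at $\Phi(\mathbf 0)$ and at $\Phi(\x_k)$ for $k\ne j$. The corresponding function $g_a$ satisfies $|a(g_a-g_0)|\ge6b_r$ by (i), and $\|g_a-g_0\|_\infty\lesssim b_r$. It differs from $g_0$ with probability $O(h^t)=O(b_r^{1/\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
For bounded $f=g-g_0$, the likelihood ratio of one observation is
\begin{equation}\label{lr}
\frac{d\Prob_g}{d\Prob_{g_0}}(D)=\exp\big[\Delta f(\X)-\Lambda_0(T)e^{g_0(\X)}\{e^{f(\X)}-1\}\big]=:1+\omega(D).
\end{equation}
Condition~\ref{c1} gives $\Lambda_0(T)e^{g_0(\X)}\le\log(1/\varepsilon_0)$, so $|\omega(D)|\lesssim|f(\X)|$. Take $g=g_a$. Then
\[
\E\omega=0,\qquad |\omega|\le C_1b_r,\qquad \chi^2:=\E\omega^2\lesssim b_r^{2+1/\beta}.
\]
Since $b_r=r^{-\beta\kappa+o(1)}$, the two hypotheses on $\kappa$ give
\begin{equation}\label{small}
r\chi^2\le r^{1-\kappa(2\beta+1)+o(1)}\to0,\qquad \frac{V_r(a)^{1/2}\,r\chi^2}{b_r}\le r^{1-w/2-\kappa(1+\beta)+o(1)}\to0 .
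\end{equation}

Write $\prod_{i\le r}\{1+\omega(D_i)\}=1+\sum_i\omega(D_i)+\Omega$. Products of the $\omega(D_i)$ over distinct index sets are orthogonal. Hence $\E\Omega^2=\sum_{k\ge2}\binom rk\chi^{2k}\le(r\chi^2)^2$ once $r\chi^2\le1$. Also
\[
\E_{g_a}h^a-\theta_a=r\,\E(h_1^a\omega)+\E\{(h^a-\theta_a)\Omega\}.
\]
The bias of $a(\hat g)$ is at most $2b_r$ under each of $g_0$ and $g_a$. The left side is therefore at least $2b_r$ in absolute value. By the Cauchy--Schwarz inequality and \eqref{small}, the last term is at most $b_r$ in absolute value for large $r$. Splitting according to whether $|h_1^a|\le u$, we obtain
\[
b_r\le r|\E(h_1^a\omega)|\le r\chi\,[\E\{(h_1^a)^2\wedge u^2\}]^{1/2}+C_1b_r\,\frac{r\zeta_r(a)}u .
\]
If $u\ge2C_1V_r(a)$, the last term is at most $b_r/2$. Thus $\E\{(h_1^a)^2\wedge u^2\}\ge b_r^2/(4r^2\chi^2)$, which is \eqref{low}.

For (i), take $w=0$ and note that $\kappa>1/(1+\beta)>1-c$. For (ii), we have $\kappa=1-c+\delta>1-c$. With $w=1-\kappa$, the remaining hypothesis reads $\kappa(2\beta+1)>1$, which is the same inequality. The matching upper bound is $\zeta_r\le V_r/r$.
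\end{proof}

\subsection{Auxiliary Lemmas}

Throughout this subsection $r/n\to0$ and $B\ge2$. Let $\E_*$ denote expectation given the data. Let $h_k^a$ be the canonical Hoeffding component of $h^a$ of order $k$, so that
\[
h^a-\theta_a=\sum_{\emptyset\ne S\subset[r]}h^a_{|S|}(D_S),\qquad \sum_{k\ge1}\binom rk\E(h^a_k)^2\le V_r(a).
\]
Put $\pi_k=\binom rk/\binom nk\le(r/n)^k$. With sums over $k$-subsets of $[n]$, and $\mathbf 1_S\in\R^n$ the indicator of $S$, define
\[
U_k^a=\pi_k\sum_Sh^a_k(D_S),\qquad \W_k^a=\pi_k\sum_Sh^a_k(D_S)\mathbf 1_S,\qquad \mathcal R_a=\sum_{k=2}^r(|U_k^a|+|\W_k^a|).
\]
Let $\e_j=\mathbf J_j-(r/n)\mathbf 1$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. A given $k$-set $S$ lies in the $j$th subsample with probability $\pi_k$. Conditionally on this event, $\e_j$ has mean $\frac{n-r}{n-k}\Pi\mathbf 1_S$. Consequently
\begin{equation}\label{dec}
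\E_*a(\hat g^j)=\theta_a+\sum_{k=1}^rU_k^a,\qquad \m_a:=\E_*\{\e_j\,a(\hat g^j)\}=\sum_{k=1}^r\frac{n-r}{n-k}\Pi\W_k^a .
\end{equation}
Orthogonality gives
\begin{equation}\label{l2}
\E|\W_k^a|^2=k\,\E(U_k^a)^2\le k(r/n)^kV_r(a),\qquad\text{so}\qquad \|\mathcal R_a\|_2\lesssim V_r(a)^{1/2}\,r/n .
\end{equation}

\begin{lemma}\label{L1}
Let $Y_i=h_1^a(D_i)$ and $d_n=V_r(a)^{1/2}(r/n+\sqrt{r/B})$. Along any sequence of contrasts,
\[
a(\hat g_B)-\theta_a=\frac rn\sum_{i=1}^nY_i+O_p(d_n),\qquad \hat\sigma_a=\{1+o(1)\}\frac rn\Big\{\sum_{i=1}^n(Y_i-\bar Y)^2\Big\}^{1/2}+O_p(d_n).
\]
\end{lemma}

\begin{proof}
Let $V=V_r(a)$ and $y_j=a(\hat g^j)-\E_*a(\hat g^j)$. Then $\E y_j^2\le V$ and $\E\bar y^2\le V/B$. The first claim follows from \eqref{dec} and \eqref{l2}.

For the second, write $Q(a,a)=|\bar{\mathbf Z}|^2-Q'$, where $Q'=\sum_j|\mathbf Z_j-\bar{\mathbf Z}|^2/\{B(B-1)\}$ and $\bar{\mathbf Z}=B^{-1}\sum_j\e_jy_j-\bar\e\,\bar y$. Since $|\e_j|^2\le r$, both $\E|\bar{\mathbf Z}-\m_a|^2$ and $\E Q'$ are $O(rV/B)$. Moreover, $\{Q(a,a)\vee0\}^{1/2}$ differs from $|\bar{\mathbf Z}|$ by at most $\sqrt{Q'}$. Finally, \eqref{dec} gives $|\m_a-\frac{n-r}{n-1}\Pi\W_1^a|\le\mathcal R_a$, and $\W_1^a=(r/n)(Y_i)_{i\le n}$.
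\end{proof}

The next inequality is standard (see O'Donnell, 2014, Chapters 9 and 10). We include the short proof.

\begin{lemma}\label{L2}
For $k$-subsets $S$ of a finite family of independent random elements, let $\phi_S$ be a Euclidean-valued function of the elements in $S$, with mean zero in each argument. Then, for every integer $\ell\ge1$,
\[
\Big\|\sum_S\phi_S\Big\|_{2\ell}\le(8\ell)^{k/2}\Big\|\Big(\sum_S|\phi_S|^2\Big)^{1/2}\Big\|_{2\ell}\le(8\ell)^{k/2}\Big(\sum_S\|\phi_S\|_{2\ell}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix an index $i$ and write the sum as $A_0+A_1$, where $A_1$ collects the sets containing $i$. Let $A_1'$ use an independent copy of the $i$th element, and let $\varepsilon_i$ be an independent random sign. Jensen's inequality, symmetry and convexity give
\[
\|A_0+A_1\|_{2\ell}\le\|A_0+\varepsilon_i(A_1-A_1')\|_{2\ell}\le\|A_0+2\varepsilon_iA_1\|_{2\ell}.
\]
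Repeating this for every $i$ bounds the norm by $2^k\|\sum_S\phi_S\prod_{i\in S}\varepsilon_i\|_{2\ell}$. By Bonami's inequality, the $L_{2\ell}$ norm of a real polynomial of degree $k$ in random signs is at most $(2\ell-1)^{k/2}$ times its $L_2$ norm. Apply this conditionally to each coordinate, and sum the squares by the triangle inequality in $L_\ell$. The same triangle inequality gives the second bound.
\end{proof}

For the next two lemmas, let $r=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and put $\ell=\lceil\log^{\mu+1}n\rceil$. Under Condition~\ref{c2}, the Lipschitz constant of $\F$ is at most $e^{C\ell}$. Contrasts have a bounded parameter set of fixed dimension, so $|\A_0|\le e^{C\ell}$. For families indexed by $\A_0$ or $\A_0^2$, write $X\prec Y$ if there is a fixed $J$ such that, with probability tending to one, $|X|\le\ell^JY$ at every index. By Markov's inequality and a union bound, it suffices that $\|X/Y\|_{2\ell}\lesssim\ell^{J-1}$ at every index.

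The bound on $\sum_{k\ge2}U_k^a$ in the following lemma is Theorem 1.1 of Ritzwoller and Syrgkanis (2026), and the conditional moment estimate in the proof is theirs. We also need the vectors $\W_k^a$.

\begin{lemma}\label{L3}
$\mathcal R_a\prec r/n$.
\end{lemma}

\begin{proof}
Let $k\le\ell$, and let $n$ be so large that $\ell\le r/2$ and $4\ell^2\le n/r$. Fix $j\le k$ arguments of $h^a$ and center in each of them. The result is a symmetric function of $r-j$ arguments, bounded by $2^{j+1}F$. Its canonical component of order $k-j$ is $h_k^a$ with those $j$ arguments fixed. Hence
\[
\E\{(h_k^a)^2\mid D_1,\dots,D_j\}\le4^{j+1}F^2\Big/\binom{r-j}{k-j}.
\]
Also $\binom n{k-j}/\binom{r-j}{k-j}\le(2n/r)^{k-j}$. For $I\subset[n]$ with $|I|\le\ell k$, sorting the sets $S$ by $j=|S\cap I|$ gives
\[
\sum_S\E\{h^a_k(D_S)^2\mid D_I\}\le4F^2\sum_{j=0}^k(4\ell k)^j(2n/r)^{k-j}\le4F^2(3n/r)^k .
\]
Expand $\E\{\sum_Sh_k^a(D_S)^2\}^\ell$. Sum over the last set conditionally on the observations in the union of the others, and repeat. This bounds the moment by $\{4F^2(3n/r)^k\}^\ell$. Lemma~\ref{L2} now gives
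\[
\|U_k^a\|_{2\ell}\vee\|\W_k^a\|_{2\ell}\le2F\sqrt k\,(24\ell r/n)^{k/2}.
\]
The sum of these bounds over $2\le k\le\ell$ is $O(\ell r/n)$. By \eqref{l2} and Chebyshev's inequality, the terms with $k>\ell$ add up to more than $r/n$ for some $a\in\A_0$ with probability at most $Ce^{C\ell}\ell(r/n)^{\ell-1}\to0$.
\end{proof}

\begin{lemma}\label{L4}
Let $\epsilon_n^2=(1+r/\sqrt n)/B+r/B^2$. Then $a(\hat g_B)-\E_*a(\hat g^1)\prec\epsilon_n$, and
\[
Q(a,a')-\langle\m_a,\m_{a'}\rangle\prec\epsilon_n(|\m_a|+|\m_{a'}|)+\epsilon_n^2 .
\]
\end{lemma}

\begin{proof}
We work conditionally on the data. The first claim is Lemma~\ref{L2} with $k=1$.

The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore gives, for fixed $\m\in\R^n$,
\[
\|\langle\e_j,\m\rangle\|_{2\ell}\lesssim\sqrt{\ell r/n}\,|\m|+\ell|\m|_\infty\lesssim\ell|\m| .
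\]
For $j\ne k$, put $G_{jk}=\langle\e_j,\e_k\rangle=\langle\e_j,\mathbf J_k\rangle$. The first inequality gives $\|G_{jk}\|_{2\ell}\lesssim\ell(1+r/\sqrt n)$.

Let $f_j$ and $f_j'$ be bounded functions of the $j$th subsample and seed. Put $\m_f=\E_*(\e_jf_j)$ and
\[
M(f,f')=\frac1{B(B-1)}\sum_{j\ne k}G_{jk}f_jf_k' .
\]
The Hoeffding decomposition of $M(f,f')-\langle\m_f,\m_{f'}\rangle$ has two linear parts, namely the centered averages of $f_j\langle\e_j,\m_{f'}\rangle$ and $f_j'\langle\e_j,\m_f\rangle$. Its remaining part is canonical of order two, with a kernel of $L_{2\ell}$ norm $O(\|G_{12}\|_{2\ell})$. By Lemma~\ref{L2},
\begin{equation}\label{mm}
M(f,f')-\langle\m_f,\m_{f'}\rangle\prec\epsilon_n(|\m_f|+|\m_{f'}|)+\epsilon_n^2 .
\end{equation}

Now let $y_j=a(\hat g^j)$ and $y_j'=a'(\hat g^j)$. Since $\sum_j(y_j-\bar y)=0$, we have $\sum_j\mathbf Z_j(a)=\sum_j\e_j(y_j-\bar y)$. Adding and subtracting the diagonal terms in \eqref{ij} yields
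\begin{align*}
Q(a,a')={}&M(y,y')-\bar yM(1,y')-\bar y'M(y,1)+\bar y\bar y'M(1,1)\\
&+\frac1{B(B-1)}\sum_j\big(2\langle\e_j,\bar\e\rangle-|\bar\e|^2\big)(y_j-\bar y)(y_j'-\bar y').
\end{align*}
Apply \eqref{mm} to the first line, using $\m_1=\mathbf 0$ and $|\bar y|,|\bar y'|\le2F$. The second line is bounded by $C(r/B^2+B^{-3}\sum_{j\ne k}|G_{jk}|)\prec\epsilon_n^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t2} and~\ref{t3}}

We use three results of Chernozhukov, Chetverikov and Kato. Let $\mathbf G$ be a centered Gaussian vector in $\R^N$, $N\ge3$, with unit variances.
\begin{itemize}
\item[(G1)] (2017, Proposition 2.1.) Let $\mathbf Y_i$ be i.i.d.\ and centered, with the covariance of $\mathbf G$ and $|\mathbf Y_i|_\infty\le K_n$. The probabilities of any rectangle under $n^{-1/2}\sum_i\mathbf Y_i$ and under $\mathbf G$ differ by at most $C\{K_n^2\log^7(Nn)/n\}^{1/6}$.
\item[(G2)] (2017, Lemma A.1, due to Nazarov.) $\Prob(t<\max_jG_j\le t+u)\le Cu\sqrt{\log N}$ for all $t$ and all $u>0$.
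\item[(G3)] (2013, Lemma 3.1.) If the covariances of two such Gaussian vectors differ entrywise by at most $d$, then the Kolmogorov distance between their maxima is at most $Cd^{1/3}\{1\vee\log(N/d)\}^{2/3}$.
\end{itemize}
For maxima of absolute values, apply these to $(\mathbf G,-\mathbf G)$, repeating coordinates if necessary.

\begin{proof}[Proof of Theorem~\ref{t2}]
Since $\zeta_r\le4F^2/r$, we have $\nu\ge1$ and hence $\alpha<1$. Call a quantity \emph{negligible} if, for some $\eta>0$, it is $O_p(n^{-\eta})$ uniformly over the contrasts involved.

\emph{Step 1: scales.} Put $\varsigma^2=r^{2-\nu}/n$, so that $\sigma_a\ge n^{o(1)}\varsigma$. By \eqref{win}, each of the following is negligible:
\begin{gather*}
\frac{b_r^2}{\varsigma^2}=nr^{-(2-\nu+m_0)+o(1)},\qquad \frac{(r/n)^2}{\varsigma^2}=\frac{r^\nu}n,\\
\frac{1+r/\sqrt n}{B\varsigma^2}\le n^{-\epsilon},\qquad \frac{r}{B^2\varsigma^2}\le n^{-2\epsilon}r^{1-\nu}.
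\end{gather*}
Thus $(b_r+r/n+\epsilon_n)/\sigma_a$ is negligible.

\emph{Step 2: the net.} Let $Y_i^a=h_1^a(D_i)/\zeta_r(a)^{1/2}$ and $R(a,a')=\E(Y_1^aY_1^{a'})$. We have $|Y_i^a|\le K_n$ with $K_n=r^{\nu/2+o(1)}$, and $K_n/\sqrt n$ is negligible. The product $Y_i^aY_i^{a'}$ is bounded by $K_n^2$ and has variance at most $K_n^2$. Bernstein's inequality gives
\[
n^{-1/2}\sum_iY_i^a\prec1,\qquad n^{-1}\sum_iY_i^aY_i^{a'}-R(a,a')\prec K_n/\sqrt n .
\]
Moreover,
\[
\langle\Pi\W_1^a,\Pi\W_1^{a'}\rangle=\sigma_a\sigma_{a'}\Big(n^{-1}\sum_iY_i^aY_i^{a'}-\bar Y^a\bar Y^{a'}\Big).
\]
By \eqref{dec} and Lemma~\ref{L3}, $\langle\m_a,\m_{a'}\rangle/(\sigma_a\sigma_{a'})-R(a,a')$ is negligible on $\A_0$. Lemmas~\ref{L3} and~\ref{L4} now show that
\begin{equation}\label{neg}
\frac{a(\hat g_B)-\theta_a}{\sigma_a}-\frac1{\sqrt n}\sum_iY_i^a\qquad\text{and}\qquad\frac{\hat\Sigma(a,a')}{\sigma_a\sigma_{a'}}-R(a,a')
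\end{equation}
are negligible on $\A_0$.

\emph{Step 3: all contrasts.} Replace each contrast by a nearest member of $\A_0$. This changes $a(\hat g_B)-\theta_a$ by at most $2n^{-3}$. It changes $\Sigma$ by $O(n^{-3})$, by bilinearity and $r\zeta_r\le V_r$. It changes $\hat\Sigma$ by $O(rn^{-3})$, because $|\mathbf J_j-\bar{\mathbf J}|^2\le4r$. As $\sigma_a\ge r/n$ for large $n$, all these changes are negligible after normalization. This proves (ii).

Since $|\theta_a-a(g_0)|\le2b_r$, it also shows that $a(\hat g_B-g_0)/\sigma_a$ differs negligibly from the normalized sum in \eqref{neg} at the nearest net point. That sum satisfies Lindeberg's condition because $K_n/\sqrt n\to0$. This gives the first part of (i). For the second part, fix a unit vector $\mathbf u$, take $\mathbf v=\boldsymbol\Psi_r^{-1/2}\mathbf u/|\boldsymbol\Psi_r^{-1/2}\mathbf u|_1$, and use the Cram\'er--Wold device.

\emph{Step 4: coverage.} By Steps 2 and 3, $\mathcal T_n=\sup_{a\in\A}|a(\hat g_B-g_0)|/\hat\sigma_a$ differs negligibly from $\max_{a\in\A_0}|n^{-1/2}\sum_iY_i^a|$. Let $\Xi_n$ be the continuous distribution function of $|\mathcal N(\mathbf 0,R)|_\infty$ on $\A_0$. Since $\log|\A_0|\lesssim\ell$, (G1) and (G2) give $\sup_t|\Prob(\mathcal T_n\le t)-\Xi_n(t)|\to0$. Hence $\Xi_n(\mathcal T_n)$ is asymptotically uniform on $[0,1]$.

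The matrix $R$ is itself a correlation matrix. The entrywise distance from $\tilde R$ to $R$ is therefore at most twice the distance from the estimated matrix to $R$, which is negligible. By (G3), $\Xi_n(\hat z)\to\varpi$ in probability. The event $\{\mathcal T_n\le\hat z\}$ lies between $\{\Xi_n(\mathcal T_n)<\Xi_n(\hat z)\}$ and $\{\Xi_n(\mathcal T_n)\le\Xi_n(\hat z)\}$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Theorem~\ref{t1}(i) gives the covariance bound with $\nu=2-\kappa<2$. For this value, $2-\nu+m_0=\kappa(2\beta+1)=\kappa/(1-c)$. So the first part of \eqref{win} is $\alpha_{\rm lower}<\alpha<\alpha_{\rm upper}$, and the interval is nonempty exactly when $\kappa(1+\beta)>1$. The requirement on $B$ was checked after Theorem~\ref{t2}. The width bound follows from Theorem~\ref{t2}(ii), from $\sigma_a^2\le rV_r(a)/n$, and from the Gaussian union bound $\hat z\lesssim\sqrt\ell$.
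\end{proof}

\subsection{Proof of Theorem~\ref{t4}}

Slow variation of the truncated variance is the classical criterion for normality of Studentized sums (Gin\'e, G\"otze and Mason, 1997). We show that Theorem~\ref{t1} forces it at most scales.

Let $Y=h_1^a(D)$ and
\[
\Gamma(u)=\E(Y^2\wedge u^2)=\int_0^u2t\,\Prob(|Y|>t)\,dt .
\]
Here $\kappa=1-c+\delta$, so $V_r(a)\le r^{\kappa-1+o(1)}$. By \eqref{low} and $\Gamma\le V_r(a)/r$, there is $u_0=r^{\kappa-1+o(1)}$ such that
\begin{equation}\label{flat}
\Gamma(u)=r^{\kappa-2+o(1)}\qquad\text{uniformly in }u\ge u_0 .
\end{equation}

\emph{Step 1: good scales.} Put $\psi(s)=\log\Gamma(e^s)$ for $s\ge s_0=\log u_0$. This function is locally absolutely continuous. Since $u^2\Prob(|Y|>u)\le\Gamma(u)$, we have $0\le\psi'\le2$. By \eqref{flat}, $\int_{s_0}^\infty\psi'\le\eta_r^2\log r$ for some positive $\eta_r\to0$.

Call $s>s_0$ \emph{good} if $|\psi(s')-\psi(s)|\le\eta_r|s'-s|$ for all $s'\ge s_0$. The other points $s>s_0$ form an open set $\mathcal O$. On $\mathcal O$, the uncentered maximal function of $\psi'\mathbb I_{[s_0,\infty)}$ exceeds $\eta_r$. The weak-type Hardy--Littlewood inequality shows that $\mathcal O$ has measure $O(\eta_r\log r)$.

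The map $\Theta(s)=2s-\psi(s)$ is nondecreasing, $2$-Lipschitz and unbounded, and $\Theta(s_0)=\{\kappa+o(1)\}\log r$. Put
\[
\mathcal E_r'=\{\alpha\in(0,1):\alpha^{-1}\log r\in\Theta(\mathcal O)\}.
\]
The map $t\mapsto(\log r)/t$ is $(1/\log r)$-Lipschitz on $[\log r,\infty)$, so $\mathcal E_r'$ has measure $O(\eta_r)$.

Let $\alpha_r\notin\mathcal E_r'$. For large $r$, the equation $\Theta(s)=\alpha_r^{-1}\log r$ has a solution, and this solution is good. It satisfies $s-s_0\to\infty$ because $\kappa<1$. With $u=e^s$ we conclude that
\begin{equation}\label{slow}
\frac{n\Gamma(u)}{u^2}\to1,\qquad \frac{\Gamma(tu)}{\Gamma(u)}\to1\ \text{ for fixed }t>0,\qquad \frac{\Gamma(tu)}{\Gamma(u)}\le t^{\eta_r}\ \text{ for all }t\ge1 .
\end{equation}

\emph{Step 2: normality at a good scale.} The inequality $\Gamma(2v)-\Gamma(v)\ge3v^2\Prob(|Y|>2v)$ and \eqref{slow} give $n\Prob(|Y|>tu)\to0$ for each fixed $t>0$. Let $\tilde Y$ be $Y$ clipped to $[-u,u]$. Since $\E Y=0$, integration by parts gives
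\[
|\E\tilde Y|\le\E(|Y|-u)_+=\int_u^\infty\frac{\Gamma(v)-\Gamma(u)}{2v^2}\,dv\le\frac{\Gamma(u)}{2u}\,\frac{\eta_r}{1-\eta_r}.
\]
Therefore $n\E\tilde Y/u\to0$, while $n\E\tilde Y^2/u^2\to1$. For each $t>0$,
\[
n\E\tilde Y^4/u^4\le t^2n\Gamma(u)/u^2+n\Prob(|Y|>tu),
\]
so the left side tends to zero. With probability tending to one, none of $Y_1,\dots,Y_n$ is clipped. Lyapunov's theorem and Chebyshev's inequality now give
\begin{equation}\label{self}
\frac1u\sum_iY_i\xrightarrow{d}\mathcal N(0,1),\qquad \frac1{u^2}\sum_i(Y_i-\bar Y)^2\xrightarrow{p}1 .
\end{equation}

\emph{Step 3: remainders.} Put $\sigma_*=ru/n$. By \eqref{flat} and \eqref{slow}, $\sigma_*^2=r^{\kappa+o(1)}/n$. With $d_n$ as in Lemma~\ref{L1},
\[
\frac{d_n^2+b_r^2}{\sigma_*^2}\le r^{o(1)}\big(r^{1-1/\alpha_r}+n^{-\epsilon}+r^{1/\alpha_r-1/\alpha_{\rm lower}}\big),
\]
where the $o(1)$ does not depend on $\alpha_r$. Let $\mathcal E_r$ be the union of $\mathcal E_r'$ with neighborhoods of $\alpha_{\rm lower}$ and $1$. Let these neighborhoods shrink slowly enough that $r/n$ and the right side above tend to zero. Then Lemma~\ref{L1} and \eqref{self} give $a(\hat g_B-g_0)/\sigma_*\xrightarrow{d}\mathcal N(0,1)$ and $\hat\sigma_a/\sigma_*\xrightarrow{p}1$. \qed

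\subsection{Proofs of Propositions~\ref{p2} and~\ref{p3}}

\begin{proof}[Proof of Proposition~\ref{p2}]
With $\mathbf u=\x-\z$, the nodal basis function at $\z$ is
\[
N\{1/N-\max(0,u_1,\dots,u_{p_0})+\min(0,u_1,\dots,u_{p_0})\}_+ .
\]
Apart from the leading factor $N$, this is a ReLU network of constant size with parameters in $[-1,1]$. Combine these networks with coefficients $\hat g(\z)/F$, and multiply by $NF$ using $O(\log r)$ doubling layers. The result has $O(r^\kappa)$ parameters and depth $O(\log r)$, so Condition~\ref{c2} holds.

The following estimates are uniform over $g$ with $g(\mathbf 0)=0$ and H\"older norm at most $K+1$. Fix $\z\ne\mathbf 0$. Given the assignment of subjects to grid points, the pairs are i.i.d. Let $\X$ and $\X'$ be the covariates of a pair. The two counted outcomes are almost surely exclusive. Their probabilities are $P_1=\E\{e^{g(\X)}w(\X,\X')\}$ and $P_2=\E\{e^{g(\X')}w(\X,\X')\}$, where
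\[
w(\x,\x')=\int_0^\tau\Prob_g(T\ge t\mid\x)\,\Prob_g(T\ge t\mid\x')\,d\Lambda_0(t).
\]
Hence $\log(P_1/P_2)=g(\z)+O(N^{-\gamma})$.

Both factors in the integrand are nonincreasing. Also $\int_0^\tau\Prob_g(T\ge t\mid\x)\,d\Lambda_0(t)=e^{-g(\x)}\Prob_g(\Delta=1\mid\x)\gtrsim1$, by Condition~\ref{c1} and \eqref{lr}. Chebyshev's inequality for monotone functions gives $w\gtrsim1$. Each grid cell has probability of order $r^{-\kappa}$. Binomial tail bounds then show that $M=A+A'\ge r^{1-\kappa}/C$, except with probability at most $C\exp(-r^{1-\kappa}/C)$.

Given $M$, the count $A$ is binomial with success probability $\vartheta=P_1/(P_1+P_2)$, which is bounded away from $0$ and $1$. The identity $\sum_{j\le A}1/j=\int_0^1\{1-(1-t)^A\}\,dt/t$ gives
\[
\E_g\Big(\sum_{j\le A}\frac1j\ \Big|\ M\Big)=\sum_{j\le M}\frac{1-(1-\vartheta)^j}j .
\]
Before clipping, \eqref{har} therefore has conditional mean
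\[
\sum_{j\le M}\frac{\vartheta^j-(1-\vartheta)^j}j=\log\frac{P_1}{P_2}+O(e^{-M/C}).
\]
Outside an event of conditional probability $2e^{-M/C}$, the ratio $A/M$ lies in a small fixed neighborhood of $\vartheta$. There \eqref{har} equals $\log(A/A')+O(1/M)$, the logarithm is a Lipschitz function of $A/M$, and no clipping occurs for large $r$. In all cases \eqref{har} is at most $1+\log r$ in absolute value.

It follows that $\hat g(\z)$ has bias $O(N^{-\gamma})=O(r^{-\beta\kappa})$ and variance $O(r^{\kappa-1})$. Linear interpolation preserves both bounds. Proposition~\ref{p1}, case (a), gives Condition~\ref{c4}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Start from the learner of Proposition~\ref{p2}. Both modifications add a small multiple of the first coordinate $x_1$. This costs $O(L)$ parameters and increases $F$ by at most one.

(i) Add $2b_rx_1$. The bias bound holds uniformly with $3b_r$ in place of $b_r$, so Proposition~\ref{p1} still applies. Now $|\theta_a-a(g_0)|\ge b_r$. By Lemma~\ref{L1}, both $a(\hat g_B)-\theta_a$ and $\hat\sigma_a$ are $O_p(\sqrt{r^\kappa/n})$. This is $o_p(b_r)$ when $\alpha<\alpha_{\rm lower}$, so the coverage tends to zero.

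(ii) Choose disjoint covariate sets $S_+$ and $S_-$, each of probability $r^{-1/\alpha}\sim1/n$. Let $N_\pm$ count the members of the subsample in $S_\pm$. Add
\[
\lambda_r\operatorname{sign}(N_+-N_-)\,x_1,\qquad\text{where }\lambda_r^2=r^{1/\alpha+\kappa-2}\log r\to0
\]
and $\operatorname{sign}(0)=0$. By symmetry, the added term has mean zero under every $g$, so the bias is unchanged. Its variance is $O(\lambda_r^2r/n)=O(r^{\kappa-1}\log r)$. Its first Hoeffding component equals $\pm\lambda_r\{1+o(1)\}$ on $S_\pm$ and zero elsewhere. The original component has second moment $O(r^{\kappa-2})=o(\lambda_r^2/n)$. Hence $\sigma_a\sim\sqrt2\,\lambda_rr/n$.

With probability tending to $e^{-2}$, exactly one of the $n$ subjects lies in $S_+$ and none lies in $S_-$. On this event, $\sum_iY_i=\lambda_r\{1+o_p(1)\}$ and $\sum_i(Y_i-\bar Y)^2=\lambda_r^2\{1+o_p(1)\}$. Both $d_n$ and $b_r$ are $o(\lambda_rr/n)$, the latter because $\alpha>\alpha_{\rm lower}$. By Lemma~\ref{L1}, the two statistics equal $1/\sqrt2+o_p(1)$ and $1+o_p(1)$ on this event. Neither can have a continuous limit law.
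\end{proof}

\end{document}
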